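# Optimal Query-Model Ratios for Monotone DR-Submodular Maximization with Budget Saving, for Every Replication-Closed Family of Convex Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous influence maximization with budget saving (CIM-BS) asks for a strategy mix $x$ in a convex set $P\subset\mathbb R^d_+$ that maximizes $g(x)+s(x)$. The spread $g$ is nonnegative, monotone and DR-submodular, and the saving $s$ is nonnegative and concave. The ratio $1-1/e$ is optimal for the worst budgets $(P,s)$. We study all other budgets, in the model where the budget is known, computation is free, and $g$ is accessed by value-and-gradient queries.

We attach to each budget a number $\gamma(P,s)$, its *diagonal gap*. One deterministic algorithm achieves ratio $\gamma-\varepsilon$ on every budget with $O_\varepsilon(d)$ queries, while ratio $\gamma+\varepsilon$ takes $e^{\Omega(N)}$ queries on an $N$-fold replica of the budget. This gives the exact approximation threshold of every family closed under replication, including product-closed families, $p$-norm costs and separable convex costs.

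We also prove that $\gamma=1-1/e+\Theta(\rho)$ for an explicit geometric quantity $\rho(P)$. Consequently, such a family beats $1-1/e$ exactly when there are constants $J<r$ such that the coordinatewise maximum of $r$ feasible mixes always lies in $JP$. In that case $O(\log\log d)$ queries suffice at any fixed accuracy. The dependence on the accuracy is of tower type.

## 1 Introduction

Influence maximization chooses seeds in a social network so that a diffusion started from them reaches many nodes [10]. In the continuous version, a mix $x\in\mathbb R^d_+$ of marketing strategies makes each node $v$ a seed with probability $h_v(x)$. If each $h_v$ is monotone and DR-submodular, so is the expected spread $g(x)$.

Chen, Zhang and Zhao [4] added a convex cost $c$, a constraint $c(x)\le k$, and a reward $s(x)=\lambda(k-c(x))$ for unspent budget. They obtained ratio $1/2-\varepsilon$ for $g+s$ in general, and $1-1/e-\varepsilon$ when strategies act independently. Mitra, Feldman and Karbasi [13] later reached $1-1/e-\varepsilon$ for general smooth sums of this kind. For a linear cost, doing better takes exponentially many queries [14, 18].

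These guarantees are the same for every cost. Yet the lower bound concerns a simplex, and convex costs produce many other shapes. Maximizing $g$ over a box, for instance, is trivial. In this paper, we ask how the best ratio depends on the shape of the budget, and whether one algorithm attains it for all shapes.

The question concerns families of budgets, since a single low-dimensional budget can be searched exhaustively. We require only that a family can *replicate* its members, that is, run $N$ copies of a campaign under separate or pooled budgets. For every such family we characterize the optimal ratio in the query model (Theorem 5).

The characterization uses functions of a random mix $X$ that, to first order near constant mixes, depend only on $\mathbb EX$. The diagonal gap measures how much is lost on these functions by using a constant mix. Each such function yields a query lower bound (Theorem 1).

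Our main result is the converse (Theorem 3). The algorithm searches for a distribution over feasible mixes that a bounded list of gradient tests cannot distinguish from the unknown optimum. Once it has one, the input can be turned into a function of the above kind. Proximal steps then recover the value of that function's best constant mix.

In summary, we contribute:

- (a) one algorithm that attains the optimal query-model ratio, up to any $\varepsilon$, for every replication-closed family;
- (b) an explicit estimate of the advantage $\gamma-(1-1/e)$, tight up to an absolute constant factor for every budget;
- (c) a dichotomy for these families: either the threshold is $1-1/e$, or it is larger and can be approached with $O(\log\log d)$ queries.

We count queries only and claim no running-time bound. All proofs are in the appendix.

**Related works.** Continuous greedy gives $1-1/e$ for monotone objectives [2, 3], and Feldman's distorted version handles an added linear term [5]. Measured continuous greedy [6] exceeds $1-1/e$ on dense packing polytopes. Filmus, Schwartz and Smal [7] study cardinality bounds that are a fixed fraction of the ground set, with matching bounds when the fraction is the reciprocal of an integer. For non-monotone objectives, [1] gives geometry-dependent guarantees and [19] studies the threshold under down-closed convex constraints. The paper [20] determines worst-case monotone ratios when queries must be feasible. We know of no earlier result that matches upper and lower bounds for every product-closed family of convex constraints.

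We borrow several ideas. Theorem 1 is Vondrák's symmetry-gap argument [18], keeping only the first-order consequence of symmetry; hidden blocks of unequal size appear in [11]. A universal algorithm matching a variational lower bound follows the pattern of Raghavendra's theorem for constraint satisfaction [15], and variables are folded into types in [16]. Our search over distributions is the boosting argument behind weak regularity and multicalibration [8, 9, 17]. The submultiplicativity argument for $J_r$ below is classical for Banach lattices [12, §1.f].

## 2 Preliminary and Model

Vector inequalities, $\vee$, $\wedge$, $(\cdot)_+$ and the product $\circ$ are coordinatewise. An *objective* on an orthant or a box is a nonnegative $C^1$ function $g$ whose gradient is nonnegative and antitone. Thus $g$ is monotone and DR-submodular, and for $x\le y$,
$$\langle\nabla g(y),y-x\rangle\le g(y)-g(x)\le\langle\nabla g(x),y-x\rangle. \tag{1}$$
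A locally Lipschitz gradient is antitone exactly when all second partial derivatives are nonpositive almost everywhere.

Objectives are closed under nonnegative combinations and nonnegative shifts of the argument. They are also closed under precomposition with nonnegative linear maps and with coordinatewise nondecreasing concave $C^1$ maps. We fix a smooth nondecreasing concave $\kappa:\mathbb R_+\to[0,1]$ with $\kappa(t)=t$ for $t\le1/2$. Note that $\kappa(t)\le t$.

A *budget* is a pair $(P,s)$. The set $P\subset\mathbb R^d_+$ is compact, convex and down-closed, with nonempty interior. The function $s:P\to\mathbb R_+$ is concave, nonincreasing and upper semicontinuous.

The order conditions lose no generality. Given a compact convex $P_0$ and a continuous concave $s_0\ge0$, take the down-closure of $P_0$ and put $s(x)=\max\{s_0(y):x\le y\in P_0\}$. Then delete the coordinates that are always zero. Since $g$ is monotone, solutions transfer in both directions without loss.

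For $x,w\ge0$, let $\|x\|_P=\min\{t\ge0:x\in tP\}$ and $\|w\|_P^*=\max_{x\in P}\langle w,x\rangle$. Let $x^{\max}_i=\max_{x\in P}x_i$, so that $x^{\max}/d\in P$. We write $x^*$ for a maximizer of $g+s$ over $P$ and $\mathrm{OPT}$ for its value.

An algorithm knows the budget. A *query* at any $x\in\mathbb R^d_+$ returns $g(x)$ and $\nabla g(x)$. This models CIM-BS with black-box activation functions. Given the network, the values and gradients of the $h_v$ determine those of $g$. Conversely, every bounded objective is the spread of an edgeless network. We read $\log\log d$ as $\log\log(d+2)$.

**Definition 1 (Replica).** For $x=(x^1,\dots,x^N)\in(\mathbb R^d_+)^N$, let $\bar x=\frac1N\sum_jx^j$. A budget $(P',s')$ is an *$N$-fold replica* of $(P,s)$ if

- $P^N\subseteq P'$, and $s'(x)\ge\min_js(x^j)$ for $x\in P^N$;
- $\bar x\in P$ and $s'(x)\le s(\bar x)$ for $x\in P'$.

A family is *replication-closed* if, for each member and infinitely many $N$, it contains an $N$-fold replica of that member, up to a positive multiple of the saving.

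Any family closed under products, with savings added, is replication-closed. So are the CIM-BS budgets
$$P=\{x\ge0:c(x)\le k\},\qquad s=\lambda(k-c),$$
taken over all $d$, $k>0$ and $\lambda\ge0$, for either of the following costs. For $c(x)=\sum_i\psi(x_i)$ with $\psi$ convex, increasing and $\psi(0)=0$, a replica has parameters $(Nk,\lambda/N)$. For $c(x)=\|x\|_p$, it has parameters $(N^{1/p}k,N^{-1/p}\lambda)$.

## 3 Optimal Ratios via the Diagonal Gap

Section 3.1 defines the diagonal gap and estimates it. Sections 3.2 and 3.3 give the algorithm, and Section 3.4 draws the consequences for families.

### 3.1 Properties of the Diagonal Gap

Let $\Omega$ be a finite probability space with weights $p_\omega>0$. We view a point of $(\mathbb R^d_+)^\Omega$ as a random vector, and identify $x\in\mathbb R^d_+$ with the constant random vector. For a function $\Phi$ on this space, $\phi$ denotes its restriction to constants.

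**Definition 2 (Diagonal Gap).** An objective $\Phi$ on $(\mathbb R^d_+)^\Omega$ is *balanced* if its gradient is locally Lipschitz and
$$\nabla_\omega\Phi(x)=p_\omega\nabla\phi(x)\quad\text{for every }\omega\text{ and every constant }x.$$
The *diagonal gap* $\gamma(P,s)$ is the largest $\gamma\le1$ such that
$$\max_{x\in P}\,(\phi+s)(x)\ \ge\ \gamma\Big(\Phi(X)+\min_\omega s(X(\omega))\Big)$$
for all $\Omega$, all balanced $\Phi$ and all $X:\Omega\to P$.

The gap does not change when coordinates or $s$ are multiplied by positive constants.

**Theorem 1.** Let $(P,s)$ be a budget and let $0<\varepsilon\le1-\gamma(P,s)$. There is $\tau>0$ such that the following holds for all large $N$ and every $N$-fold replica. For each randomized algorithm making at most $e^{\tau N}$ queries, there is a bounded objective on which it reaches $(\gamma(P,s)+\varepsilon)\mathrm{OPT}$ with probability at most $e^{-\tau N}$.

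Two geometric quantities control the gap.

**Definition 3 (Overlap and Join Growth).** Let
$$\rho(P)=1-\sup_X\big\|\mathbb E(X-\mathbb EX)_+\big\|_P,\qquad J_r(P)=\max_{y^1,\dots,y^r\in P}\|y^1\vee\dots\vee y^r\|_P,$$
where $X$ ranges over finitely supported random points of $P$.

Thus $J_r$ is the factor by which $P$ must be enlarged to run any $r$ feasible mixes at once. It is nondecreasing in $r$, with $1\le J_r\le r$. Grouping the mixes gives $J_{rr'}\le J_rJ_{r'}$.

**Theorem 2.** Every budget satisfies
$$1-\frac1e+\frac{\rho(P)}9\ \le\ \gamma(P,s)\ \le\ 1-\frac1e+2\rho(P).$$

**Lemma 1.** For every integer $r\ge3$,
$$\Big(1-\frac1r\Big)\frac{J_r}r\ \le\ 1-\rho\ \le\ 1-\frac{r-J_r}{\binom r2}.$$

### 3.2 Algorithmic Framework

**Theorem 3.** Let $\varepsilon\in(0,1)$. For every budget and every objective, the deterministic Algorithm 1 returns $x\in P$ with $(g+s)(x)\ge(\gamma(P,s)-4\varepsilon)\mathrm{OPT}$. It makes $O_\varepsilon(\log\log d)$ queries if $\rho(P)\ge\varepsilon$, and $O(d/\varepsilon^2)$ queries otherwise.

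When $\rho$ is small, Theorem 2 shows that it suffices to approach $1-1/e$. We use distorted continuous greedy [5], analyzed without a smoothness constant.

**Lemma 2.** For every budget, $O(d/\varepsilon^2)$ queries suffice for ratio $1-1/e-2\varepsilon$.

When $\rho$ is not small, a few gradients locate a box that captures every feasible mix up to a small loss.

**Lemma 3.** There is a constant $C_\varepsilon$ such that, if $\rho(P)\ge\varepsilon$, then $O_\varepsilon(\log\log d)$ queries find $b\in\varepsilon P$ with the following property. Either $\nabla g(b)=0$, or we also obtain strictly positive vectors $w\ge\nabla g(b)$ and $m$ with
$$\langle w,m\rangle\le C_\varepsilon\mathrm{OPT},\qquad \langle w,(y-m)_+\rangle\le\varepsilon\,\mathrm{OPT}\quad\text{for all }y\in P.$$

Rescaling by $m$ leads to the following problem, which we call the dense case.

**Theorem 4.** Let $1/\delta$ be a positive even integer. Let $(P,s)$ be a budget, $\mu$ a known strictly positive probability vector, and $f$ an objective with $\nabla f\le\mu$. Algorithm 2 makes $O_\delta(1)$ queries and returns $z\in P$ with
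$$(f+s)(z)\ \ge\ \gamma(P,s)\max_{y\in P\cap[0,1/2]^d}(f+s)(y)-12\delta.$$

> **Algorithm 1: Meta-algorithm.**
>
> 1. If $\rho(P)<\varepsilon$, return the point given by Lemma 2.
> 2. Apply Lemma 3. If $\nabla g(b)=0$, return $b$.
> 3. Put $W=2\langle w,m\rangle$ and $\mu=2w\circ m/W$. Let $1/\delta$ be the least even integer that is at least $24C_\varepsilon/\varepsilon$.
> 4. Run Algorithm 2 on $f(z)=g(b+2m\circ z)/W$, with feasible set $\{z:2m\circ z\in P\}$ and saving $s(2m\circ z)/W$.
> 5. If its output is $z$, return $b+(1-\varepsilon)\,2m\circ z$.

### 3.3 Gradient Algorithm for the Dense Case

Let $L=\{0,\delta,2\delta,\dots,1/2\}$ and $T=\delta^{-2}$. In this subsection and in Appendix D, inner products and Euclidean norms on $\mathbb R^d$ and $\mathbb R^{d\times L}$ give weight $\mu_i$ to each entry with coordinate index $i$.

For $y\in L^d$, define $\chi(y)(i,\xi)=\mathbf 1[y_i=\xi]$. Put
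$$M_\theta=\operatorname{conv}\{\chi(y):y\in P\cap L^d,\ s(y)\ge\theta\}.$$
We call $\pi\in M_\theta$ a *forecast*. Its rows $\pi_i$ are the marginals of a random feasible mix. From a forecast we compute three things.

**Thinning.** For $\xi\ne0$, let $\hat\pi_i(\xi)$ be the largest multiple of $\delta^2$ strictly below $\pi_i(\xi)$, or $0$ if $\pi_i(\xi)=0$. Put the remaining mass on level $0$, so that $\hat\pi_i(0)\ge\delta^2$. Let $R_i(\xi,\xi')$ be the Markov kernel that keeps a level $\xi\ne0$ with probability $\hat\pi_i(\xi)/\pi_i(\xi)$, where $0/0=0$, and otherwise outputs $0$. It maps $\pi_i$ to $\hat\pi_i$.

**Partitions and candidates.** Let $Q_0$ partition $[d]$ according to $\hat\pi_i$. For $\ell=0,\dots,T-1$, take every vector $u$ that is constant on the classes of $Q_\ell$ and has entries in $\delta\mathbb Z\cap[0,1]$. Compute the *candidate*
$$z(u)=\operatorname*{argmax}_{z\in P\cap[0,1]^d}\Big(s(z)-\frac{\|z-u\|^2}{2\delta}\Big).$$
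Obtain $Q_{\ell+1}$ by refining $Q_\ell$ according to all the numbers $\lfloor z(u)_i/\delta^2\rfloor$. The number of classes of $Q_T$ is bounded by a function $n(\delta)$. Let $\Pi_\ell$ denote $\mu$-weighted averaging within the classes of $Q_\ell$.

**Tests.** Let $\eta=\eta(n(\delta),\delta)$ be given by Lemma 5 below. Query $\nabla f(t)$ at every $t$ that is constant on the classes of $Q_T$ and has entries in $\eta\mathbb Z\cap[0,2]$. The *tests* are the arrays
$$u_0(i,\xi')=1-R_i(\xi',\xi'),\qquad u_{t,C,\xi}(i,\xi')=\mathbf 1[i\in C]\,\frac{\partial_if(t)}{\mu_i}\,R_i(\xi',\xi),$$
for all these $t$, all $C\in Q_T$ and all $\xi\in L$. Their entries lie in $[0,1]$.

> **Algorithm 2: Dense case.**
>
> 1. For each $\theta\in\{s(0)-\xi:\xi\in L\}$, build a tree of forecasts with root $\chi(0)$ and depth $2/(\delta\eta^2)$. The children of $\pi$ are the projections of $\pi\pm\delta\eta u$ onto $M_\theta$, over all tests $u$ of $\pi$.
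> 2. Evaluate $f+s$ at every candidate of every forecast in these trees, and return the best candidate.

Averaging within classes can take a point out of $P$. The next lemma shows that the candidates compensate for this.

**Lemma 4.** For each forecast and each $x\in P\cap[0,1]^d$, some candidate $z$ of that forecast satisfies
$$(f+s)(z)\ge\frac1T\sum_{\ell<T}f(\Pi_\ell x)+s(x)-4\delta.$$

The tests certify only approximate balance on a grid, so we also need to make balance exact. Let a finite set $I$ be partitioned into at most $n$ classes, with weights $p_j\ge\delta^2$ summing to one in each class. At a class-constant point $t$, define the *imbalance* of a function $F$ by
$$e_j(t)=\partial_jF(t)-p_j\sum_{j'\text{ in the class of }j}\partial_{j'}F(t).$$

**Lemma 5.** There is $\eta=\eta(n,\delta)\in(0,\delta]$, with $1/\eta$ an integer, such that the following holds. Let $F$ be an objective on $\mathbb R_+^I$ with $\sum_j\partial_jF\le1$. Suppose that $|e_j(t)|\le\eta$ for every $j$ and every class-constant $t$ with entries in $\eta\mathbb Z\cap[0,2]$. Then there is a smooth objective $\tilde F$ on $[0,1]^I$ with $|\tilde F-F|\le2\delta$ and zero imbalance at every class-constant point.

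### 3.4 Thresholds for Families of Budgets

**Theorem 5.** Let $\mathcal F$ be a nonempty replication-closed family of budgets, and let $\gamma^*=\inf_{\mathcal F}\gamma(P,s)$.

- (a) For every $\varepsilon>0$, ratio $\gamma^*-\varepsilon$ is achievable on all members with $O_\varepsilon(d)$ queries. No algorithm with $e^{o(d)}$ queries achieves $\gamma^*+\varepsilon$ on all members, either in expectation or with constant probability.
- (b) If $\sup_{\mathcal F}J_r=r$ for all $r$, then $\gamma^*=1-1/e$. Otherwise $\gamma^*>1-1/e$, and $O_{\varepsilon,\mathcal F}(\log\log d)$ queries suffice in (a).

**Corollary 1.** Consider CIM-BS with black-box activation functions on $\mathbb R^d_+$, over all $d$, $k>0$ and $\lambda\ge0$.

- (a) Let $c(x)=\sum_i\psi(x_i)$, with $\psi$ convex, increasing and $\psi(0)=0$. The threshold exceeds $1-1/e$ if and only if some integer $a\ge2$ satisfies $\psi(at)\ge2a\psi(t)$ for all $t\ge0$.
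- (b) Let $c(x)=\|x\|_p$ with $1<p<\infty$, and put $\nu=1-1/p$. The threshold is $1-1/e+\Theta(\nu\log(2/\nu))$.

For example, $\psi(t)=t^{1.01}$ allows a ratio above $1-1/e$. The strongly convex cost $\psi(t)=t+t^2$ does not.

## 4 Conclusion and Further Work

In the query model, the diagonal gap gives the optimal ratio for every replication-closed family of convex budgets. Whether this ratio exceeds $1-1/e$ depends only on the join growth of the feasible sets, and not on the saving term.

Three limitations suggest further work. First, the constants in Algorithm 2 are of tower type. Second, Lemma 3 and the projection onto $M_\theta$ involve nonconcave optimization over the known set $P$, so an efficient implementation will need more structure. Third, our lower bounds use black-box activation functions, and explicitly given ones may admit better ratios.

# Appendix

## A Proof of Theorem 1

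Rescale so that $P\subseteq[0,1/2]^d$, and write $\gamma=\gamma(P,s)$. Choose a balanced $\Phi$ and $X:\Omega\to P$ with
$$A:=\max_P(\phi+s)<(\gamma+\varepsilon)B,\qquad B:=\Phi(X)+\min_\omega s(X(\omega)).$$
Fix $\zeta>0$ with $A+\zeta<(\gamma+\varepsilon)(B-2\zeta)$. Let $U=[0,1/\min_\omega p_\omega]^{d\times\Omega}$. For $a\in U$, write $\mathbb Ea=\sum_\omega p_\omega a_\omega$ and $D(a)=\|a-\mathbb Ea\|_2$.

**Flattening near constants.** The function $\Psi(a)=\phi(\mathbb Ea)$ is an objective. By balance, $H=\Phi-\Psi$ and its gradient vanish at constants. Hence $H=O(D^2)$ and $\nabla H=O(D)$ on $U$.

Fix a smooth $\vartheta_0:\mathbb R\to[0,1]$ that equals $0$ below $-2$ and $1$ above $-1$. For small $\eta>0$, put $\vartheta=\vartheta_0(\eta\ln D)$, with $\vartheta=0$ where $D=0$. Then $\nabla\vartheta=O(\eta/D)$ and $\nabla^2\vartheta=O(\eta/D^2)$. By the product rule, for $j=1,2$ and almost everywhere,
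$$\nabla^j(\Psi+\vartheta H)=(1-\vartheta)\nabla^j\Psi+\vartheta\nabla^j\Phi+O(\eta).$$

On $U$, the first partial derivatives of $1-e^{-\|\mathbb Ea\|_1}$ are bounded below by a positive constant. Its second partial derivatives are bounded above by a negative constant. So for a large constant $C$ independent of $\eta$,
$$\hat\Phi=\Psi+\vartheta H+C\eta\big(1-e^{-\|\mathbb Ea\|_1}\big)$$
is an objective on $U$. Since $\vartheta=1$ where $D\ge e^{-1/\eta}$, we may fix $\eta$ so small that $|\hat\Phi-\Phi|\le\zeta$. On the relatively open set $\{D<e^{-2/\eta}\}$ we have $\hat\Phi(a)=\hat\phi(\mathbb Ea)$.

**The hidden labels.** Draw labels $\omega_1,\dots,\omega_N$ independently from $\Omega$. Define
$$a_\omega(x)=\frac1{Np_\omega}\sum_{j:\,\omega_j=\omega}\kappa(x^j),\qquad g(x)=\hat\Phi(a(x)).$$
This is a bounded objective. The vector $\mathbb Ea(x)=\frac1N\sum_j\kappa(x^j)$ does not depend on the labels, and neither does the objective $g_0(x)=\hat\phi(\mathbb Ea(x))$.

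For fixed $x$, each $a_\omega(x)$ is an average of $N$ independent bounded vectors and has mean $\mathbb Ea(x)$. By Hoeffding's inequality, $D(a(x))<e^{-2/\eta}$ except with probability $e^{-\Omega(N)}$, uniformly in $x$. On that event, $g$ and $g_0$ have the same value and gradient at $x$.

Fix the algorithm's coins and run it on $g_0$. Take a union bound over the queries and the output of this run. For small $\tau$, except with probability $e^{-\Omega(N)}$, the run on $g$ is identical and its output $x\in P'$ satisfies
$$g(x)+s'(x)=g_0(x)+s'(x)\le\phi(\bar x)+\zeta+s(\bar x)\le A+\zeta.$$

On the other hand, the point with blocks $x^j=X(\omega_j)$ is feasible and has saving at least $\min_\omega s(X(\omega))$. At this point $a_\omega=\frac{N_\omega}{Np_\omega}X(\omega)$, where $N_\omega$ counts the labels equal to $\omega$. Hoeffding's inequality and continuity give $\mathrm{OPT}\ge B-2\zeta$, except with probability $e^{-\Omega(N)}$.

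Thus the algorithm succeeds with probability $e^{-\Omega(N)}$ over labels and coins. Some fixed labeling gives the same bound over the coins alone. Decreasing $\tau$ completes the proof. ∎

## B Omitted Proofs in Subsection 3.1

For a finitely supported random point $X$ of $P$, write $m=\mathbb EX$, $D=\mathbb E(X-m)_+$ and $G_i(t)=\mathbb E(X_i-t)_+$. Each $G_i$ is convex, nonincreasing and Lipschitz, with $G_i(0)=m_i$ and $G_i(m_i)=D_i$.

### B.1 Proof of Theorem 2

**Lower bound.** Let $\Phi$ be balanced and $X:\Omega\to P$. In the spirit of measured continuous greedy [6], let $z(0)=0$ and $\dot z_i=G_i(z_i)$. By (1) and balance,
$$\Phi(X)\le\Phi(X\vee z)\le\phi(z)+\langle\nabla\phi(z),\mathbb E(X-z)_+\rangle=\phi(z)+\tfrac{d}{dt}\phi(z).$$
Therefore $\phi(z(t))\ge(1-e^{-t})\Phi(X)$.

We bound $z$ coordinatewise. If $m_i=0$, then $z_i=0$. Otherwise put $\theta=1-D_i/m_i\in[0,1]$. Since $\dot z_i\le m_i$, we have $z_i\le m_i$ up to time $1$. In that range, convexity gives $\dot z_i\le m_i-\theta z_i$. Hence
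$$z_i(1)\le m_i\int_0^1e^{-\theta t}dt\le m_i\Big(1-\frac\theta e\Big)=\Big(1-\frac1e\Big)m_i+\frac{D_i}e,$$
where the second inequality is convexity in $\theta$.

We have $\rho<1$ because $P\neq\{0\}$. Put $t^*=1+\rho/e$ and $\beta=1-1/e+\rho/e$. Using $\dot z\le m$ after time $1$,
$$z(t^*)\le\beta m+(1-\beta)\frac D{1-\rho}.$$
Both $m$ and $D/(1-\rho)$ lie in $P$. So $z(t^*)\in P$, and
$$s(z(t^*))\ge\beta s(m)\ge\beta\min_\omega s(X(\omega)).$$
Concavity in $\rho\in[0,1]$ gives $1-e^{-t^*}\ge1-1/e+\rho(1-e^{-1/e})/e$. Since $(1-e^{-1/e})/e>1/9$, both $\beta$ and $1-e^{-t^*}$ are at least $1-1/e+\rho/9$.

**Upper bound.** Let $\rho'>\rho$. By duality, choose $X$ and $w\ge0$ with $\|w\|_P^*=1$ and $\langle w,D\rangle\ge1-\rho'$.

Fix a coordinate with $D_i>0$. Let $q=\Pr[X_i>m_i]\in(0,1)$ and $t_0=(1-q)/(1+q)$. Let $S=\mathbf 1[X_i>m_i]-q$. Define $\Lambda:\mathbb R\to\mathbb R$ and $\Phi_i$ by
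$$\Lambda(0)=0,\qquad\Lambda'(t)=\frac{t\wedge t_0}{1-(t\wedge t_0)},\qquad \Phi_i(Y)=1-\exp\Big(-\frac{\mathbb EY_i}{m_i}-\Lambda\Big(\frac{\mathbb E[SY_i]}{m_i}\Big)\Big).$$
We have $-1<\Lambda'\le(1-q)/(2q)$, and $0\le\Lambda''\le(1+\Lambda')^2$ away from $t_0$. For both values $S_\omega\in\{1-q,-q\}$, it follows that
$$1+S_\omega\Lambda'\ \ge\ |S_\omega|(1+\Lambda')\ \ge\ 0.$$

Up to positive factors, the first and second partial derivatives of $\Phi_i$ in the variables $Y_i(\omega)$ are
$$1+S_\omega\Lambda'\ge0\qquad\text{and}\qquad S_\omega S_{\omega'}\Lambda''-(1+S_\omega\Lambda')(1+S_{\omega'}\Lambda')\le0.$$
As $\Phi_i(0)=0$, it is an objective. It is balanced because $\mathbb ES=0$ and $\Lambda'(0)=0$. On constants,
$$\phi_i(x)=1-e^{-x_i/m_i}\le1-\frac2e+\frac{x_i}{em_i}.$$

At $Y=X$ we have $\mathbb E[SX_i]=D_i\le(1-q)m_i$. Put $t=\min\{D_i/m_i,t_0\}$. Since $1-t_0\le2q$, we get $1-t\le2(1-D_i/m_i)$. Also $\Lambda(t)=-t-\ln(1-t)$, and $\Lambda$ is nondecreasing on $\mathbb R_+$. Thus
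$$1-\Phi_i(X)\le e^{t-1}(1-t)\le2(1-D_i/m_i).$$

Now let $\Phi=\sum_{i:D_i>0}w_im_i\Phi_i$. It is balanced, and
$$\Phi(X)\ge2\langle w,D\rangle-\langle w,m\rangle\ge1-2\rho',\qquad\max_P\phi\le1-1/e.$$
Multiply $\Phi$ by a constant tending to infinity, so that the bounded function $s$ becomes negligible. Definition 2 gives $\gamma(1-2\rho')\le1-1/e$. Since $\gamma\le1$, we get $\gamma\le1-1/e+2\rho'$. Let $\rho'\downarrow\rho$. ∎

### B.2 Proof of Lemma 1

Write a join attaining $J_r$ as $\sum_ju^j$, where the vectors $u^j\le y^j$ have disjoint supports. If $X$ is uniform on $u^1,\dots,u^r$, then $D=\frac1r(1-\frac1r)\sum_ju^j$. This proves the left inequality.

For the right inequality, let $X^1,\dots,X^r$ be independent copies of any $X$. Bounding a maximum by a sum, then applying Jensen's inequality and the convexity of $G_i$, gives
$$\mathbb E\max_{j\le r}X^j_i\ge\sum_{j=0}^{r-1}\mathbb E\Big(X_i^{j+1}-\sum_{l\le j}X_i^l\Big)_+\ge\sum_{j=0}^{r-1}G_i(jm_i)\ge rm_i-\binom r2(m_i-D_i).$$
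So $\binom r2D\le\mathbb E\bigvee_jX^j+\big(\binom r2-r\big)m$. The last coefficient is nonnegative for $r\ge3$. Taking norms gives $\binom r2\|D\|_P\le J_r+\binom r2-r$. ∎

## C Omitted Proofs in Subsection 3.2

We repeatedly use (1) together with the bound $0\le g\le\mathrm{OPT}$ on $P$.

### C.1 Proof of Lemma 2

Let $T=\lceil d/\varepsilon^2\rceil$, $\eta=(1-\varepsilon)/T$ and $\beta_t=(1-\eta)^{T-1-t}$. Start at $x_0=\varepsilon x^{\max}/d$. With $w_t=\nabla g(x_t)$, set
$$v_t\in\operatorname*{argmax}_{v\in P}\big(\beta_t\langle w_t,v\rangle+s(v)\big),\qquad x_{t+1}=x_t+\eta v_t.$$
The point $x_T$ is a convex combination of points of $P$, so $s(x_T)\ge\eta\sum_ts(v_t)$.

By (1), $\langle w_t,x^*\rangle\ge g(x^*)-g(x_t)$ and
$$g(x_{t+1})-g(x_t)\ge\eta\langle w_t,v_t\rangle-\eta\langle w_t-w_{t+1},x^{\max}\rangle.$$
The choice of $v_t$ then gives
$$\beta_tg(x_{t+1})-\beta_{t-1}g(x_t)+\eta s(v_t)\ge\eta\beta_tg(x^*)+\eta s(x^*)-\eta\langle w_t-w_{t+1},x^{\max}\rangle.$$
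Sum over $t<T$. The error terms total at most $\eta\langle w_0,x^{\max}\rangle\le\eta d\,\mathrm{OPT}/\varepsilon\le\varepsilon\,\mathrm{OPT}$. Also $\eta\sum_t\beta_t\ge1-e^{-(1-\varepsilon)}\ge1-1/e-\varepsilon$, and $\eta T=1-\varepsilon$. The claim follows. ∎

### C.2 Proof of Lemma 3

For $r_1=\lceil2/\varepsilon\rceil$, Lemma 1 gives $J_{r_1}\le(1-\varepsilon/2)r_1$. By submultiplicativity and monotonicity, there are $\tau\in(0,1/4)$ and $r_0$, depending only on $\varepsilon$, with $J_{\lceil r\rceil}\le r^{1-4\tau}$ for all real $r\ge r_0$. Enlarge $r_0$ so that $r_0^\tau\ge2$ and $r_0^{-2\tau}\le1-2^{-2\tau}$.

**Covering.** For every $w\ge0$ and $r\ge r_0$, there is $m(w,r)\in r^{1-4\tau}P$ with
$$\langle w,(y-m(w,r))_+\rangle\le r^{-4\tau}\|w\|_P^*\quad\text{for all }y\in P. \tag{2}$$
To find it, start at $m=0$. Repeat $\lceil r\rceil$ times: replace $m$ by $m\vee y$, where $y\in P$ maximizes $\langle w,(y-m)_+\rangle$. Each step raises $\langle w,m\rangle$ by at least the final value of this maximum. The total increase is at most $r^{1-4\tau}\|w\|_P^*$, which proves (2).

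**Reducing the gradient.** Start with $b=\varepsilon x^{\max}/(2d)$ and $r=d$. While $r\ge r_0$, compute $m=m(\nabla g(b),r)$ and replace $(b,r)$ by
$$b'=b+\tfrac\varepsilon2r^{2\tau-1}m,\qquad r'=r^{1-\tau}.$$
There are $O_\varepsilon(\log\log d)$ steps. Each increment lies in $\frac\varepsilon2r^{-2\tau}P$, and each step at least halves $r$. By the choice of $r_0$, the increments sum to a point of $\frac\varepsilon2P$. Hence $b\in\varepsilon P$ throughout.

We claim that $\|\nabla g(b)\|_P^*\le2r\,\mathrm{OPT}/\varepsilon$ throughout. Initially this follows from (1). For the inductive step, take $y\in P$. By (1), (2) and $\nabla g(b')\le\nabla g(b)$,
$$\langle\nabla g(b'),y\rangle\le\langle\nabla g(b'),m\rangle+\langle\nabla g(b),(y-m)_+\rangle\le\frac{2\,\mathrm{OPT}}\varepsilon\big(r^{1-2\tau}+r^{1-4\tau}\big)\le\frac{2r'\,\mathrm{OPT}}\varepsilon.$$

Suppose that the final gradient is nonzero. Raise its zero entries slightly, at most doubling its dual norm. This gives $w>0$ with $\|w\|_P^*\le4r_0\mathrm{OPT}/\varepsilon$. Choose $r_2\ge r_0$ with $4r_0r_2^{-4\tau}\le\varepsilon^2$, and put $m=m(w,r_2)+x^{\max}/d$. The lemma holds with $C_\varepsilon=4r_0(r_2+1)/\varepsilon$. ∎

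### C.3 Proof of Theorem 3

If $\rho<\varepsilon$, combine Lemma 2 with Theorem 2. If Algorithm 1 stops at line 2, then $g(b)=g(b+x^*)\ge g(x^*)$ and $s(b)\ge(1-\varepsilon)s(0)\ge(1-\varepsilon)s(x^*)$.

Otherwise $\nabla f\le\mu$, and the rescaled budget has the same diagonal gap $\gamma$. The point $y=x^*\wedge m$ rescales into $[0,1/2]^d$. It satisfies $s(y)\ge s(x^*)$ and
$$g(b+y)\ge g(b+x^*)-\langle w,(x^*-m)_+\rangle\ge g(x^*)-\varepsilon\,\mathrm{OPT}.$$
Put $v=2m\circ z\in P$. Since $12\delta W\le\varepsilon\,\mathrm{OPT}$, Theorem 4 gives $g(b+v)+s(v)\ge(\gamma-2\varepsilon)\mathrm{OPT}$.

The output $b+(1-\varepsilon)v$ is a convex combination of $b/\varepsilon$ and $v$, so it is feasible. The function $s$ is concave, $g$ is concave along $v$, and both are nonnegative. The output therefore has value at least $(1-\varepsilon)(g(b+v)+s(v))\ge(\gamma-3\varepsilon)\mathrm{OPT}$. The query bound holds because $\delta$ depends only on $\varepsilon$. ∎

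## D Omitted Proofs in Subsection 3.3

Since $0\le\nabla f\le\mu$, we have $|f(x)-f(x')|\le\sum_i\mu_i|x_i-x_i'|\le\|x-x'\|$.

### D.1 Proof of Lemma 4

Put $\Delta_\ell=\|\Pi_{\ell+1}x-\Pi_\ell x\|^2$. The $\Pi_\ell$ are nested orthogonal projections, so $\sum_\ell\Delta_\ell\le1$.

Fix $\ell<T$. Round $\Pi_\ell x$ down to the $\delta$-grid to obtain $u$, and let $z=z(u)$. Optimality of $z$ and concavity of $s$ give
$$s(x)\le s(z)+\delta^{-1}\langle z-u,x-z\rangle.$$
On each class of $Q_{\ell+1}$, the vector $u$ is constant and $z$ varies by at most $\delta^2$. Therefore
$$\langle z-u,x-\Pi_{\ell+1}x\rangle=\langle z-\Pi_{\ell+1}z,x\rangle\le\delta^2.$$
By orthogonality, $\|\Pi_{\ell+1}x-u\|^2\le\Delta_\ell+\delta^2$. Hence
$$\langle z-u,\Pi_{\ell+1}x-z\rangle\le\tfrac12(\Delta_\ell+\delta^2)-\tfrac12\|z-u\|^2.$$
Together these give
$$s(z)\ge s(x)+\frac{\|z-u\|^2}{2\delta}-\frac{\Delta_\ell}{2\delta}-\frac{3\delta}2.$$

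The Lipschitz bound gives
$$f(z)\ge f(\Pi_\ell x)-\delta-\|z-u\|\ge f(\Pi_\ell x)-\frac{\|z-u\|^2}{2\delta}-\frac{3\delta}2.$$
Add the last two inequalities and average over $\ell$. The loss is at most $3\delta+1/(2\delta T)\le4\delta$. ∎

### D.2 Proof of Lemma 5

Let $n'\le n$ be the number of classes, and identify class-constant points with points of $\mathbb R^{n'}$. Implied constants depend only on $n$ and $\delta$.

**The imbalance is small in $L^1$.** Each $e_j$ is a difference of two antitone functions with values in $[0,1]$. On a grid cell $[t,t+\eta\mathbf 1]$, such a function $v$ oscillates by at most $v(t)-v(t+\eta\mathbf 1)$. These differences telescope along chains of cells in direction $\mathbf 1$. The cube $[0,2]^{n'}$ has $O(\eta^{1-n'})$ such chains, and each cell has volume $\eta^{n'}$. With the hypothesis at grid points, this gives
$$\int_{[0,2]^{n'}}|e_j|=O(\eta). \tag{3}$$

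**Smoothing.** First average $F$ over positive shifts in all variables, using a smooth density of very small support. This produces a smooth objective $F_0$. As $F$ is $C^1$, we can ensure that its values and partial derivatives change by at most $\eta$ on $[0,2]^I$. So (3) also holds for $F_0$.

Next let $F_1(a)=\mathbb EF_0(a+Z)$, where $Z$ is class-constant with a fixed smooth density compactly supported in $(0,\delta)^{n'}$. Then $F_1$ is a smooth objective, and $|F_1-F|\le\delta+\eta$ on $[0,1]^I$. Its imbalance $\tilde e_j$ is a convolution of the imbalance of $F_0$ with this fixed density. Differentiating the density and using (3), we see that $\tilde e_j$ and its first two derivatives are $O(\eta)$ on $[0,1]^{n'}$.

**Correction.** Let $\bar a$ be the class-constant point obtained by $p$-weighted averaging of $a$ within classes. Put
$$H(a)=\sum_j(a_j-\bar a_j)\,\tilde e_j(\bar a).$$
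The $\tilde e_j$ sum to zero in each class. So at a class-constant point $t$ we have $\partial_jH(t)=\tilde e_j(t)$, and $F_1-H$ has zero imbalance. Moreover, $H$ and its first two derivatives are $O(\eta)$ on $[0,1]^I$.

The function $K(a)=2-\exp(-\sum_jp_ja_j)$ also has zero imbalance. On $[0,1]^I$ it satisfies
$$K\ge1,\qquad\partial_jK\ge\delta^2e^{-n},\qquad\partial_j\partial_{j'}K\le-\delta^4e^{-n}.$$
Thus $\tilde F=F_1-H+C\eta K$ is an objective for a large enough $C=C(n,\delta)$. Finally, $|\tilde F-F|\le\delta+O(\eta)\le2\delta$ when $\eta$ is small. ∎

### D.3 Proof of Theorem 4

The depth of the trees, their branching, and the number of queries per forecast depend only on $\delta$. This gives the query bound.

Let $y$ maximize $f+s$ over $P\cap L^d$. Rounding down shows that its value is within $\delta$ of the maximum over $P\cap[0,1/2]^d$. Comparing $y$ with $0$ gives $s(y)\ge s(0)-1/2$. So one of the trees has $s(y)-\delta\le\theta\le s(y)$, and $\chi(y)\in M_\theta$ for that tree.

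**Step 1: some forecast passes all its tests.** Every test has $\|u\|^2\le|L|\le1/\delta$. Suppose that $|\langle u,\chi(y)-\pi\rangle|>\eta$. For the appropriate sign,
$$\|\pi\pm\delta\eta u-\chi(y)\|^2<\|\pi-\chi(y)\|^2-\delta\eta^2.$$
Projection onto $M_\theta$ does not increase the distance to $\chi(y)$. The squared distance at the root is at most $2$. Hence the tree contains a forecast $\pi$ with
$$|\langle u,\chi(y)-\pi\rangle|\le\eta\quad\text{for all tests }u\text{ of }\pi. \tag{4}$$
Fix this forecast.

**Step 2: fold the objective.** Obtain a random vector $\hat y$ by applying $R_i$ to $y_i$ for each $i$. Thinning moves mass at most $\delta^2$ from each nonzero level, so $\langle u_0,\pi\rangle\le\delta$. By (4),
$$f(y)-\mathbb Ef(\hat y)\le\langle u_0,\chi(y)\rangle\le2\delta. \tag{5}$$

Write $C(i)$ for the class of $i$ in $Q_T$, and $\hat\pi_C$ for the common value of $\hat\pi_i$ on a class $C$. Let $I=\{(C,\xi):\hat\pi_C(\xi)>0\}$. Group $I$ by $C$, and give $(C,\xi)$ the weight $\hat\pi_C(\xi)\ge\delta^2$. By construction, $(C(i),\hat y_i)\in I$ always. Define
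$$F(a)=\mathbb E\,f\big((a_{C(i),\hat y_i})_{i\in[d]}\big),\qquad a\in\mathbb R^I_+.$$
This is an objective whose partial derivatives sum to at most one. At class-constant points, $F(t)=f(t)$. At the point $a^*$ with $a^*_{C,\xi}=\xi$, we have $F(a^*)=\mathbb Ef(\hat y)$.

At a queried point $t$, the imbalance of $F$ is
$$e_{C,\xi}(t)=\sum_{i\in C}\partial_if(t)\big(R_i(y_i,\xi)-\hat\pi_i(\xi)\big)=\langle u_{t,C,\xi},\chi(y)-\pi\rangle.$$
By (4), Lemma 5 applies. Let $\tilde F$ be the function it provides.

**Step 3: lift to a balanced objective.** Since $\pi\in M_\theta$, there is a random point of $P\cap L^d$ with marginals $\pi$ and saving always at least $\theta$. Apply the kernels $R_i$ to it, and call the result $X$. It is defined on a finite probability space $\Omega$ and has marginals $\hat\pi$. Thinning only lowers coordinates, so $X\in P$ and $s(X)\ge\theta$.

For $C\in Q_T$, let $C^\ell$ be the class of $Q_\ell$ that contains it. For $Y\in(\mathbb R^d_+)^\Omega$, define
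$$A_\ell(Y)_{C,\xi}=\sum_{i\in C^\ell}\frac{\mu_i}{\mu(C^\ell)}\,\mathbb E[\kappa(Y_i)\mid X_i=\xi],\qquad\Phi(Y)=\frac1T\sum_{\ell<T}\tilde F(A_\ell(Y)).$$
Every $i\in C^\ell$ has $\hat\pi_i=\hat\pi_C$, so the conditioning events have positive probability. We have $A_\ell(Y)\in[0,1]^I$, and $\Phi$ is a smooth objective.

At a constant $Y=x$, the point $A_\ell(x)$ is the class-constant point $t_\ell=\Pi_\ell\kappa(x)$. With $\xi=X_i(\omega)$,
$$\frac1{p_\omega}\frac{\partial\Phi}{\partial Y_i(\omega)}(x)=\frac{\kappa'(x_i)}T\sum_{\ell<T}\ \sum_{C:\,i\in C^\ell}\frac{\mu_i}{\mu(C^\ell)}\cdot\frac{\partial_{C,\xi}\tilde F(t_\ell)}{\hat\pi_C(\xi)}.$$
Zero imbalance makes the last fraction independent of $\xi$. The left side is therefore independent of $\omega$, which means that $\Phi$ is balanced.

**Step 4: apply the diagonal gap.** Since $\kappa$ fixes $L$, we have $A_\ell(X)=a^*$ for every $\ell$. By (5) and $|\tilde F-F|\le2\delta$,
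$$\Phi(X)+\min_\omega s(X(\omega))\ge(f+s)(y)-5\delta.$$
Definition 2 now gives $x\in P$ with $(\phi+s)(x)\ge\gamma\cdot(f+s)(y)-5\delta$.

The point $x'=\kappa(x)$ lies in $P\cap[0,1]^d$. It satisfies $s(x')\ge s(x)$ and
$$\phi(x)\le\frac1T\sum_{\ell<T}f(\Pi_\ell x')+2\delta.$$
By Lemma 4, some candidate has value at least $\gamma\cdot(f+s)(y)-11\delta$. The initial rounding to $L^d$ costs one more $\delta$. ∎

## E Omitted Proofs in Subsection 3.4

### E.1 Proof of Theorem 5

(a) Theorem 3 gives the algorithm. For the lower bound we may assume $\gamma^*+\varepsilon\le1$. Choose a member with gap below $\gamma^*+\varepsilon/3$, and apply Theorem 1 with $\varepsilon/3$. Its $N$-fold replicas have dimension linear in $N$. So on large replicas, an algorithm with subexponentially many queries reaches $\gamma^*+2\varepsilon/3$ only with exponentially small probability on some objective. Ratios never exceed one, so its expected ratio on that objective is also below $\gamma^*+\varepsilon$.

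(b) By Theorem 2, $\gamma^*\ge1-1/e$, with equality exactly when $\inf_{\mathcal F}\rho=0$. If $\sup_{\mathcal F}J_r=r$ for all $r$, the left inequality of Lemma 1 gives $\inf_{\mathcal F}\rho\le1/r$ for all $r\ge3$.

Otherwise $\sup_{\mathcal F}J_r<r$ for some $r\ge2$, and then $\sup_{\mathcal F}J_{r^2}<r^2$. The right inequality of Lemma 1 gives $\inf_{\mathcal F}\rho>0$. Apply Theorem 3 with accuracy $\min\{\varepsilon/4,\inf_{\mathcal F}\rho\}$. ∎

### E.2 Proof of Corollary 1

(a) Suppose that $\psi(at)\ge2a\psi(t)$ for all $t$. A join of $2a$ feasible mixes costs at most $2ak$, so dividing it by $a$ makes it feasible. Thus $J_{2a}\le a$ throughout the family.

Suppose instead that each integer $a\ge2$ has some $t$ with $\psi(at)<2a\psi(t)$. Take $d=2a$ and $k=\psi(at)$. The $2a$ mixes that put $at$ on a single coordinate are feasible, but their join divided by $a$ is not. Hence $\sup J_{2a}>a$ for all $a\ge2$. If $\sup J_r<r$ held for some $r$, submultiplicativity and monotonicity would give $\sup J_{2a}=o(a)$, a contradiction. Now apply Theorem 5(b).

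(b) Let $P$ be the nonnegative unit ball. With the notation of Appendix B and $q=\Pr[X_i>m_i]$, Hölder's inequality gives
$$D_i\le(1-q)\,\mathbb E\big[X_i\mathbf 1[X_i>m_i]\big]\le(1-q)q^\nu(\mathbb EX_i^p)^{1/p}.$$
Since $\sum_i\mathbb EX_i^p\le1$, we get $\|D\|_p\le\max_q(1-q)q^\nu$. The normalized indicator of a uniformly random set of $qd$ coordinates has $\|D\|_p=(1-q)q^\nu$. Therefore
$$\inf_d\rho=1-\max_{q\in[0,1]}(1-q)q^\nu=1-\frac{\nu^\nu}{(1+\nu)^{1+\nu}}=\Theta\big(\nu\log(2/\nu)\big).$$
Theorems 2 and 5 complete the proof. ∎
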